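# Limit Laws and Confidence Intervals for Optimal Transport Regression Between Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal transport regression between distributions on an interval, the Fréchet least squares estimator is known to attain the minimax rate $N^{-1/3}$. We develop its distribution theory. Suppose that the mean covariate measure has a density and that the error maps have two moments. Consider the points at which the regression map has positive slope and the second moment of the local covariate mass varies regularly. At almost every such point, the estimator converges at rate $N^{-1/(4-2H)+o(1)}$ for some $H\in[1/2,1]$, and the limit is a multiple of the minimiser of a fractional Brownian motion plus a parabola. These laws run from Chernoff's to the Gaussian, and all of them occur. For locally translation invariant designs, no other non-degenerate local limit process is possible. We also find the exact limit of the risk on the minimax scale, which is zero unless the covariates have atoms. Finally, we construct a pointwise bootstrap confidence interval whose coverage error vanishes polynomially, uniformly over all covariate laws with mean measure bounded below near the point. It needs neither a known rate nor a limit law, but requires three error moments and a positive slope with a quadratic remainder.

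**Contents**

1. Introduction
2. Regularity Conditions
3. Limit Laws
4. Confidence Intervals
5. Appendix: Empirical Process Tools

## 1 Introduction

A regression between probability distributions can be set up in a tangent space of the Wasserstein space (Chen, Lin and Müller, 2023), or directly through transport maps (Ghodrati and Panaretos, 2022). In the second approach, one observes independent pairs of distributions related by

$$\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N. \tag{1.1}$$

The covariates $\mu_i$ live on $\Omega=[0,1]$, the unknown map $T_0$ is non-decreasing, and the errors $T_{\epsilon_i}$ are random non-decreasing maps whose mean is the identity. We call the law of a typical covariate $\mu$ the *design*, and write $Q=E\mu$ for its mean measure. The Fréchet least squares estimator $\hat T_N$ minimises

$$\sum_{i=1}^N d^2_{\mathcal W}(T\#\mu_i,\nu_i) \tag{1.2}$$

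over non-decreasing maps $T$, where $d_{\mathcal W}$ is the 2-Wasserstein distance.

Ghodrati and Panaretos (2022) proved that this estimator converges in $L^2(Q)$ at rate $N^{-1/3}$. Ghodrati and Panaretos (2023) observed that experience with functional data would suggest $N^{-1/2}$, and showed that $N^{-1/3}$ is nevertheless minimax. Their lower bound uses point-mass covariates and errors that are random translations. It leaves open how the error is distributed under other designs. It also leaves open how to attach a confidence interval to $T_0(x)$, that is, to a quantile of a predicted distribution.

We address both questions. The relevant feature of the design is

$$V_x(h)=E\big\{\mu(x-h/2,\,x+h/2]^2\big\},$$

which is of order $h$ for point masses and of order $h^2$ for covariates with uniformly bounded densities.

- **Limit laws.** If $V_x$ varies regularly with index $2H$, then at almost every such point of positive slope the limit is a multiple of
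$$\mathsf C_H=\arg\min_{t\in\mathbb R}\{\mathbb B_H(t)+t^2\},$$
where $\mathbb B_H$ is standard two-sided fractional Brownian motion (Theorem 3.1). For locally translation invariant designs, regular variation is also necessary for a non-degenerate local limit process (Theorem 3.4).
- **The minimax scale.** For every monotone $T_0$, we compute the limit of $N^{2/3}$ times the squared $L^2(Q)$ risk. It is zero for atomless covariates (Theorem 3.3).
- **Inference.** A single bootstrap procedure has asymptotically exact coverage, uniformly over all designs with $Q$ bounded below near $x$ (Theorem 4.1 and Corollary 4.2). This includes designs whose rate oscillates between $N^{-1/3+o(1)}$ and $N^{-1/2+o(1)}$.

The first two items assume that $Q$ has a density and that the errors have two moments. The third assumes three moments, and a positive slope with a quadratic remainder at $x$. All results concern least squares, and we do not claim that it is optimal for each individual design. The intervals are pointwise.

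To our knowledge, earlier results on this estimator for general covariates give rates only, including the extension of Chen, Li, Bai and Lin (2026). Gaussian limits are known for an averaging estimator in a stationary autoregression (Ghodrati and Panaretos, 2024), and for distributional responses with Euclidean covariates (Van Dijcke and Wüthrich, 2026).

For point masses, (1.1) is scalar isotonic regression. There the Chernoff limit $\mathsf C_{1/2}$ is due to Brunk (1970), risk asymptotics for smooth functions appear in Durot (2007), and Berry–Esseen bounds in Han and Kato (2022). Wellner and Zhang (2000) obtain a Chernoff limit for panel counts, which resemble finitely supported covariates. Fractional Brownian motion with parabolic drift is known from isotonic regression with long-range dependent errors (Anevski and Hössjer, 2006; Bagchi, Banerjee and Stoev, 2016). Here it arises from independent observations. Our proofs that it must appear adapt ideas of Lamperti (1962) and Falconer (2002) on scaling limits.

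The ordinary bootstrap fails in cube-root problems, and the known remedy is to estimate the local drift separately (Sen, Banerjee and Woodroofe, 2010; Cattaneo, Jansson and Nagasawa, 2020). We use this remedy and the coupling of Bickel and Freedman (1981). As in Chernozhukov, Chetverikov and Kato (2014), anti-concentration takes the place of a limit law. The new ingredient is inequality (4.4), an anti-concentration bound for the isotonic max–min functional that does not depend on the shapes of the covariates.

## 2 Regularity Conditions

The first two assumptions are in force throughout.

**Assumption 2.1.** The covariates $\mu_i$ are i.i.d. random probability measures on $\Omega$, and $T_0:\Omega\to\Omega$ is non-decreasing.

**Assumption 2.2.** The maps $T_{\epsilon_i}:\Omega\to\mathbb R$ are i.i.d., non-decreasing and independent of the covariates. They satisfy $ET_\epsilon(s)=s$ for all $s\in\Omega$, and $E\sup_\Omega|T_\epsilon|^2<\infty$.

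Section 3 uses the next assumption, and Section 4 uses the one after it.

**Assumption 2.3.** The mean measure $Q$ has a Lebesgue density $q$.

**Assumption 2.4.** For a given point $x$ and constant $L$, the interval $U=[x-1/L,x+1/L]$ lies in $\Omega$, and:

1. $Q(J)\ge |J|/L$ for every interval $J\subset U$;
2. for some $\beta\in[1/L,L]$, we have $|T_0(s)-T_0(x)-\beta(s-x)|\le L(s-x)^2$ on $U$;
3. $E\sup_\Omega|T_\epsilon|^3\le L$.

These assumptions restrict the design only through its mean. Individual covariates may be discrete, singular or absolutely continuous, with arbitrary supports. Assumption 2.3 covers both the absolutely continuous covariates of Ghodrati and Panaretos (2022) and the point-mass design of their lower bound.

Put $Y_i=T_{\epsilon_i}\circ T_0$. This is the monotone map from $\mu_i$ to $\nu_i$, so it is observed $\mu_i$-almost everywhere, and (1.2) equals $\sum_i\int(T-Y_i)^2d\mu_i$. For an interval $J$, let

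$$n(J)=\sum_i\mu_i(J),\qquad \|J\|=\Big\{\sum_i\mu_i(J)^2\Big\}^{1/2},$$

$$\operatorname{Av}(J)=\frac1{n(J)}\sum_i\int_JY_i\,d\mu_i,\qquad S_y(J)=\sum_i\int_J(Y_i-y)\,d\mu_i .$$

Since $0\le\mu_i(J)\le1$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\|J\|^2\le n(J)\le\sqrt N\,\|J\|,\qquad P\{n(J)<NQ(J)/2\}\le\frac4{NQ(J)}. \tag{2.1}$$

Minimising (1.2) over real-valued non-decreasing maps is a weighted isotonic regression. We use the max–min version of its solution (see Robertson, Wright and Dykstra, 1988):

$$\hat T_N(x)=\sup_{a<x:\ n(a,x]>0}\ \inf_{b\ge x}\operatorname{Av}(a,b].$$

Here $a$ and $b$ range over $\mathbb R$. Truncating $\hat T_N$ to $[0,1]$ gives the minimiser $\bar T_N$ among $\Omega$-valued maps. The formula directly yields Groeneboom's switch relation (see Groeneboom and Jongbloed, 2014):

$$\hat T_N(x)>y\iff\sup_{a<x}\inf_{b\ge x}S_y(a,b]>0. \tag{2.2}$$

We write $\zeta_i=Y_i-T_0$. At the point $x$ under consideration, we write $\xi_i=\zeta_i(x)$ and $\sigma^2=\sigma^2(x)=E\xi_1^2$. The constants $c,C>0$ may change from line to line.

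## 3 Limit Laws

Assumption 2.3 holds throughout this section. Call an interior point $x$ *regular* if the distribution function of $Q$ and the map $T_0$ are differentiable at $x$, with derivatives $q=q(x)>0$ and $\beta=T_0'(x)>0$. Then $Q$-almost every point with $T_0'>0$ is regular.

At a regular point, $V_x$ is continuous and $ch^2\le V_x(h)\le Ch$ for small $h$. Let $h_N$ be any positive solution of

$$V_x(h_N)=Nh_N^4 .$$

It satisfies $cN^{-1/2}\le h_N\le CN^{-1/3}$.

**Theorem 3.1.** *For almost every regular point $x$ at which $V_x$ is regularly varying at zero, the index of variation is $2H$ for some $H\in[1/2,1]$. Moreover, $h_N=N^{-1/(4-2H)+o(1)}$ and*

$$\frac{\hat T_N(x)-T_0(x)}{h_N}\ \xrightarrow{d}\ \beta\Big(\frac{2\sigma}{q\beta}\Big)^{1/(2-H)}\mathsf C_H. \tag{3.1}$$

**Corollary 3.2.** *If the covariate has a density $f$ with $E\int f^2<\infty$, then at almost every regular point, $\sqrt N\{\hat T_N(x)-T_0(x)\}$ is asymptotically centred normal with variance $\sigma^2Ef(x)^2/q^2$.*

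On the minimax scale, no regular variation is needed. The measure $A\mapsto E\sum_{s\in A}\mu(\{s\})^2$ is dominated by $Q$. Let $\kappa$ be its Lebesgue density.

**Theorem 3.3.** *Let $\gamma=(4\sigma^2T_0'\kappa/q^2)^{1/3}$. For $Q$-almost every $x$,*

$$N^{1/3}\{\hat T_N(x)-T_0(x)\}\xrightarrow{d}\gamma(x)\,\mathsf C_{1/2}.$$

*Furthermore,*

$$\lim_{N\to\infty}N^{2/3}E\|\bar T_N-T_0\|^2_{L^2(Q)}=E(\mathsf C_{1/2}^2)\int\gamma^2\,dQ<\infty .$$

*In particular, the limit is zero if the covariates have no atoms.*

Call the design *homogeneous at $x$* if, for intervals $J$ in some neighbourhood of $x$, the moment $E\mu(J)^2$ depends only on $|J|$. For such designs, Theorem 3.1 has a converse.

**Theorem 3.4.** *Let the design be homogeneous at a regular point $x$ with $\sigma>0$.*

*(i) The sequence $\{\hat T_N(x)-T_0(x)\}/h_N$ is bounded in probability, and no subsequence tends to zero in probability.*

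*(ii) The function $V_x$ is regularly varying at zero if and only if, for some sequence $g_N>0$, the processes*

$$t\mapsto\{\hat T_N(x+tg_N)-T_0(x)\}/g_N$$

*converge in finite-dimensional distributions to a real-valued process that is not almost surely zero at $t=0$. In that case (3.1) holds at $x$, with $H\in[1/2,1]$. The limit process is then the left derivative of the greatest convex minorant of $a\mathbb B_H(t)+\beta t^2/2$, for some $a>0$.*

**Example 3.5.** Take a random probability measure on $[-1/8,1/8]$, and translate it by an independent uniform variable on $[1/8,7/8]$. This design is homogeneous on $(1/4,3/4)$, where $q=4/3$. If $S$ and $S'$ are independent draws from the same covariate, then for small $h$,

$$V_x(h)=\tfrac43\int_0^hP(|S-S'|\le u)\,du .$$

Point masses give $H=1/2$. If the covariate is uniform on an interval of length $W$, the integrand is $E\{1-(1-u/W)_+^2\}$, so a constant $W$ gives $H=1$. If $P(W\le w)=(4w)^D$ on $[0,1/4]$, with $0<D<1$, the integrand is asymptotic to $cu^D$. Then $H=(1+D)/2$ and the rate is $N^{-1/(3-D)}$. Thus every $H\in[1/2,1]$ occurs.

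Now let $W=w_k=4^{-k!}$ with probability proportional to $p_k=w_k^{1/\sqrt k}$. Then $V_x(h)=h^{1+o(1)}$ along $h=2w_k$, and $V_x(h)=h^{2-o(1)}$ along $h=p_{k+1}$. By Theorem 3.4, at regular points with $\sigma>0$, the error is of order $N^{-1/3+o(1)}$ along one subsequence and $N^{-1/2+o(1)}$ along another. No non-degenerate local limit process exists.

The three theorems rest on the following proposition.

**Proposition 3.6.** *Let $x$ be regular. Along some sequence of sample sizes, let $h\to0$ with $\liminf Nh^2>0$, and suppose that:*

*(a) $E\mu(x+sh,x+th]^2/(Nh^4)\to v(t-s)$ for all $s<t$, where $v$ is continuous and $v(0)=0$;*

*(b) $V_x(Mh)\le CM^3Nh^4$ for all $M\ge1$;*

*(c) either $Nh^2\to\infty$, or $v(t)=v(1)t^2$.*

*Let $Z$ be the centred Gaussian process with $Z(0)=0$ and $E\{Z(t)-Z(s)\}^2=v(|t-s|)$, and put*

$$X(t)=(\sigma/q)Z(t)+\beta t^2/2 .$$

*Then $X$ almost surely has a unique minimiser $\tau$. The processes $\{\hat T_N(x+th)-T_0(x)\}/h$ converge in finite-dimensional distributions to the left derivative $\varphi$ of the greatest convex minorant of $X$. Also, $\varphi(t)\overset d=\beta(t+\tau)$.*

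*Proof.* The function $v$ is superadditive because masses are non-negative, and $\sqrt v$ is subadditive by Minkowski's inequality. Hence

$$\tfrac14\min(t,t^2)\,v(1)\le v(t)\le4\max(t,t^2)\,v(1). \tag{3.2}$$

By Dudley's bound, $Z$ has a continuous version, and its supremum over $[-2^j,2^j]$ has $L^p$ norm at most $C_p2^j\sqrt{v(1)}$ for $j\ge0$. Thus $K=\sup_t|Z(t)|/(1+|t|^{3/2})$ has moments of all orders, bounded in terms of $v(1)$. It follows that $X(t)\to\infty$ as $|t|\to\infty$, and that

$$0\le-\inf X\le C(K+K^4). \tag{3.3}$$

By (3.2), either $X$ is deterministic or all its increments have positive variance. So for each $z$, the function $X(s)-zs$ almost surely has a unique minimiser $\tau(z)$, by Lemma 5.3. Stationarity of the increments gives $\tau(z)\overset d=\tau+z/\beta$, and time reversal gives $\tau\overset d=-\tau$. Since $\varphi(t)>z$ exactly when $\tau(z)<t$, the law of $\varphi(t)$ is as stated.

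Read $(x,x']$ as $(x',x]$ with a negative sign when $x'<x$, and set

$$W_N^z(s)=(Nh^2)^{-1}S_{T_0(x)+zh}(x,x+sh].$$

By (2.2),

$$\hat T_N(x+th)>T_0(x)+zh\iff\inf_{s\ge t}W_N^z(s)>\inf_{s<t}W_N^z(s). \tag{3.4}$$

*Step 1: convergence on $[-M,M]$.* Split the integrand of $W^z_N$ as

$$\{T_0-T_0(x)-zh\}+(\zeta_i-\xi_i)+\xi_i .$$

By Chebyshev's inequality and monotonicity, $n(x,x+sh]/(Nh)\to qs$ uniformly on $[-M,M]$, in probability. The first part therefore contributes $q(\beta s^2/2-zs)+o_P(1)$, uniformly.

Let $I=(x-Mh,x+Mh]$, so that $E\|I\|^2=O(N^2h^4)$. The increment $Y_1(x+Mh)-Y_1(x-Mh)$ is non-negative, has mean tending to zero, and has a square integrable envelope. It therefore tends to zero in $L^2$, and so does $\sup_I|\zeta_1-\xi_1|$. By Lemma 5.1(i), the second part contributes $o_P(1)$, uniformly.

For the third part, apply Theorem 5.2 with

$$f_{N,s}=\frac{\xi\,\mu(x,x+sh]}{\sqrt N h^2},\qquad \bar f_N=\frac{|\xi|\,\mu(I)}{\sqrt Nh^2}.$$

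By (a) and polarisation, the covariances converge to those of $\sigma Z$. The convergence in (a) is locally uniform by monotonicity, which gives mean-square equicontinuity. We have $(f_{N,s}-f_{N,t})^2\le \bar f_N|f_{N,s}-f_{N,t}|$. The right side is additive over adjacent intervals and has total $\bar f_N^2$, so the covering numbers in Theorem 5.2 are at most $1+u^{-2}$.

It remains to check the Lindeberg condition. For $\eta,A>0$, independence gives

$$E\{\xi^2\mu(I)^2;\,|\xi|\mu(I)>\eta Nh^2\}\le E(\xi^2;|\xi|>A)\,E\mu(I)^2+\sigma^2E\{\mu(I)^2;\,\mu(I)>\eta Nh^2/A\}.$$

As $A$ is arbitrary, it suffices that the last expectation be $o(Nh^4)$. If $Nh^2\to\infty$, it is eventually zero. Otherwise $Z(t)=tZ(1)$, by (c). Let $I'$ be concentric with $I$ and $R$ times as long, where $R$ is fixed so that $2/R<\eta Nh^2/A$ eventually. Since $\mu(I')\le1$, the last expectation is at most $4E\{\mu(I)-\mu(I')/R\}^2$. This is $o(Nh^4)$ by (a) and the linearity of $Z$.

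Thus $W_N^z(s)$ converges weakly to $q\{X(s)-zs\}$, uniformly on compact sets and jointly for finitely many $z$.

*Step 2: large $|s|$.* We treat $s>0$, the other side being symmetric. Fix $\delta>0$ such that

$$T_0(x+u)-T_0(x)\ge\beta u/2,\qquad Q(x+u/2,x+u]\ge qu/4\qquad(0<u\le\delta).$$

By (2.1), with probability at least $1-C/(Nh)$, we have $n(x+2^{j-1}h,x+2^jh]\ge qN2^jh/8$ for all $j\ge0$ with $2^jh\le\delta$.

The function $T_0-T_0(x)-zh$ is non-negative beyond $x+2|z|h/\beta$. It is at least $\beta2^jh/8$ beyond $x+2^{j-1}h$, once $2^j\ge8|z|/\beta$. For all such $j$, its contribution to $W_N^z(s)$ is therefore at least $c4^j-O_P(1)$ on $s\ge2^j$, where the $O_P(1)$ term does not depend on $j$.

By Lemma 5.1(i) and (b), the contribution of the $\zeta_i$ has expected absolute supremum at most $C2^{3j/2}$ over $0\le s\le2^{j+1}$. For the largest admissible $j$, this bound holds over all $s\ge0$, with a constant depending on $\delta$. Markov's inequality and the summability of $2^{-j/2}$ now give, for every $A$,

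$$\lim_{M\to\infty}\limsup_N P\Big\{\inf_{|s|\ge M}W_N^z(s)\le A\Big\}=0 .$$

Consequently, the two infima in (3.4) converge in law, jointly for finitely many pairs $(t,z)$. Almost surely, their limits coincide only if $\tau(z)=t$. For given $t$, this has probability zero for all but countably many $z$. The finite-dimensional convergence follows. ∎

*Proof of Theorem 3.1.* The main point is that regular variation of the single function $V_x$ forces condition (a) almost everywhere.

The function $V_x(h)$ is continuous in $(x,h)$ and monotone in $h$. Hence the set $A$ of points at which it varies regularly, and the index $\rho(x)$, are measurable. By the theorems of Egorov and Lusin, $A$ is exhausted up to a null set by compact sets $A'$ with two properties. First, $\rho$ is continuous on $A'$. Second, $V_x(\lambda h)/V_x(h)\to\lambda^{\rho(x)}$ uniformly on $A'$, for each rational $\lambda>0$.

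Let $x\in A'$ be a density point of $A'$, put $\rho=\rho(x)$, and fix $s<t$. Choose $x_h\in A'$ with $x_h=x+(s+t)h/2+o(h)$. For integers $M>k>|s+t|$ and small $h$, inclusion of intervals gives

$$V_x((M-k)h)\le V_{x_h}(Mh)\le V_x((M+k)h).$$

Every limit point of $V_{x_h}(h)/V_x(h)$ thus lies between $(1-k/M)^\rho$ and $(1+k/M)^\rho$. As $M$ is arbitrary, the ratio tends to one.

For rationals $0<\lambda<t-s<\lambda'$, the moment $E\mu(x+sh,x+th]^2$ eventually lies between $V_{x_h}(\lambda h)$ and $V_{x_h}(\lambda'h)$. This proves (a) with $h=h_N$ and $v(t)=t^\rho$. Superadditivity and Minkowski's inequality give $2\le2^\rho\le4$, so $\rho=2H$ with $H\in[1/2,1]$.

Potter's bound gives $V_x(Mh)\le CM^3V_x(h)$ as long as $Mh\le\delta$, for some $\delta>0$. The bound extends to $Mh>\delta$ because $V_x\le1$ and $V_x(\delta)>0$. This is (b).

If $H<1$, then $Nh_N^2=V_x(h_N)/h_N^2\to\infty$. If $H=1$, then $v(t)=t^2$. So (c) holds.

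Proposition 3.6 now applies with $Z=\mathbb B_H$, and self-similarity gives $\tau\overset d=\{2\sigma/(q\beta)\}^{1/(2-H)}\mathsf C_H$. The order of $h_N$ follows from $V_x(h)=h^{2H+o(1)}$. ∎

*Proof of Corollary 3.2.* Apply Lebesgue's differentiation theorem to the Bochner integrable map $s\mapsto f(s)\in L^2(P)$. It gives $V_x(h)\sim h^2Ef(x)^2$ at almost every regular point. Now use Theorem 3.1, noting that $\mathsf C_1$ is centred normal with variance $1/4$. ∎

*Proof of Theorem 3.3.* Let

$$R_k(A)=E(\mu\otimes\mu)\{(s,s'):s\in A,\ 0<|s-s'|\le1/k\}.$$

These measures are dominated by $Q$ and decrease to zero. Their densities $r_k$ therefore decrease to zero almost everywhere. For $|J|\le1/k$,

$$\int_J\kappa\le E\mu(J)^2\le\int_J(\kappa+r_k).$$

At almost every $x$, condition (a) consequently holds with $h=N^{-1/3}$ and $v(t)=\kappa(x)t$. Conditions (b) and (c) are immediate, since $V_x(u)\le Cu$. Proposition 3.6 and Brownian scaling give the pointwise limit wherever $T_0'>0$.

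Next we prove a tail bound. Let $0<z\le1$ and $a<x<b$. Suppose that $|T_0-T_0(x)|\le z/2$ on $[a,b]$, and that $Q(a,x]$ and $Q(x,b]$ are both at least $p$. When $n(a,x]>0$,

$$\inf_{b'\ge x}\operatorname{Av}(a,b']\le\hat T_N(x)\le\sup_{a'<x}\operatorname{Av}(a',b].$$

Lemma 5.1(ii) and (2.1) then give

$$P\{|\hat T_N(x)-T_0(x)|>z\}\le C/(Npz^2), \tag{3.5}$$

where $C$ depends only on the error law.

If $T_0'(x)=0$ and $Q$ has positive derivative at $x$, take $z=\eta N^{-1/3}$ and $a,b=x\mp MN^{-1/3}$. Letting $N\to\infty$ and then $M\to\infty$ shows that the pointwise limit is zero, as claimed.

For the risk, extend $T_0$ by $-1$ to the left of $\Omega$ and by $2$ to the right. Let $\lambda$ be the resulting Stieltjes measure. It has total mass 3, with mass at least 1 at each endpoint of $\Omega$. Let $m^*(x)$ be the supremum of $\lambda(J)/Q(J)$ over non-degenerate closed intervals containing $x$. The weak-type maximal inequality on the line gives $Q(m^*>u)\le6/u$, so $\int (m^*)^{2/3}dQ<\infty$.

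Both $Q[0,x]$ and $Q[x,1]$ are at least $1/m^*(x)$. We may therefore choose $a$ and $b$ with $Q[a,x]=Q[x,b]=z/\{2m^*(x)\}$, and then (3.5) applies. As $|\bar T_N-T_0|\le1$, we obtain for every $u>0$

$$P\{N^{1/3}|\bar T_N(x)-T_0(x)|>u\}\le\min\{1,Cm^*(x)u^{-3}\}.$$

The right side is integrable against $2u\,du\,dQ(x)$. Truncation does not change the pointwise limit, because $T_0(x)\in(0,1)$ at regular points and the limit is zero elsewhere. Dominated convergence completes the proof. ∎

*Proof of Theorem 3.4.* Write $V=V_x$. By homogeneity, the argument for (3.2) gives

$$\tfrac14\min(t,t^2)\le V(th)/V(h)\le4\max(t,t^2)$$

whenever $h$ and $th$ are small. In particular, $h_{N+1}\asymp h_N$. The inequality $\sqrt{V(u)}\le\lceil u/h\rceil\sqrt{V(h)}$ shows that $V(h)/h^2$ has a limit in $(0,\infty]$ as $h\to0$.

Take any $g_N\asymp h_N$, and put $v_N(t)=V(tg_N)/(Ng_N^4)$. Then $v_N(1)\asymp1$. On each compact set, for large $N$ and $|t-s|\le1$,

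$$\big|\sqrt{v_N(t)}-\sqrt{v_N(s)}\big|\le\sqrt{v_N(|t-s|)}\le C|t-s|^{1/2}.$$

Every subsequence thus has a further subsequence along which $v_N$ converges locally uniformly. Let $\mathcal V$ be the set of limits. Uniformly over $v\in\mathcal V$,

$$ct\le v(t)\le Ct^2\qquad(t\ge1). \tag{3.6}$$

Proposition 3.6 applies along each such subsequence, with $h=g_N$. Condition (b) holds as in the proof of Theorem 3.1. The first or second alternative in (c) holds according as $\lim V(h)/h^2$ is infinite or finite. Also, $\tau$ is not almost surely zero, because $P\{X(1)<X(0)\}>0$. Taking $g_N=h_N$ proves (i). If $V$ varies regularly, it also proves the convergence in (ii) and (3.1).

Conversely, suppose that the processes in (ii) converge. Part (i) forces $g_N\asymp h_N$. Hence every $v\in\mathcal V$ produces the same finite-dimensional distributions for $\varphi$. We show that these distributions determine $v$ at large scales.

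Let $\Phi$ be the greatest convex minorant of $X$. Adding an affine function to $X$ leaves $X-\Phi$ unchanged. Stationarity of the increments of $Z$ therefore gives $X(t)-\Phi(t)\overset d=X(0)-\Phi(0)$. This variable lies in $[0,-\inf X]$, so by (3.3) it is bounded in $L^2$, uniformly over $\mathcal V$. It follows that

$$\Big|\operatorname{sd}\Big(\int_0^t\varphi\Big)-\frac\sigma q\sqrt{v(t)}\Big|\le C\qquad(t>0).$$

Since $\varphi$ is monotone, the law of the integral is determined by the finite-dimensional distributions. Together with (3.6), this gives

$$\sup_{v,\tilde v\in\mathcal V}|\tilde v(t)/v(t)-1|\to0\qquad(t\to\infty). \tag{3.7}$$

Suppose that $g_{N+1}/g_N\to a\in(0,\infty)$ and $v_N\to v$ along a subsequence. Then $v_{N+1}(t)\to a^{-4}v(at)$, so (3.7) gives $v(at)/v(t)\to a^4$ as $t\to\infty$. If $a\ne1$, then $v(t)=t^{4+o(1)}$ along a geometric sequence, contradicting (3.6). Hence $g_{N+1}/g_N\to1$.

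Now fix $\lambda,t>0$. Every sequence $u_k\to0$ satisfies $u_k/g_{N_k}\to t$ for suitable $N_k$. So every limit point of $V(\lambda u)/V(u)$ as $u\to0$ has the form $v(\lambda t)/v(t)$ with $v\in\mathcal V$. Letting $t\to\infty$ and using (3.7), we see that there is only one limit point, which is finite and positive.

Thus $V$ varies regularly. Each $v\in\mathcal V$ is then a positive multiple of $t^{2H}$, with $H\in[1/2,1]$ by (3.6). This identifies the limit process. ∎

## 4 Confidence Intervals

Example 3.5 shows that a procedure intended for all designs cannot rely on a fixed rate or a local limit. We instead keep the observed covariates and resample from a model with a linear regression map and translation errors.

For an arbitrary design, the value of $\hat T_N$ at a prescribed point can depend on intervals of arbitrarily small mass. We therefore pool a short window, and estimate $T_0(x)$ by

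$$\hat\theta_N=\sup_{a\le x-w}\ \inf_{b\ge x+w}\operatorname{Av}(a,b],\qquad w=N^{-2/3}. \tag{4.1}$$

When the window has positive mass, the switch relation gives $\hat T_N(x-w)\le\hat\theta_N\le\hat T_N(x+w)$. In Proposition 3.6 we have $w=o(h)$ and $\varphi(t)\overset d=\varphi(0)+\beta t$. So $\hat\theta_N$ has the same limit law there as $\hat T_N(x)$.

Let $\ell=N^{-1/5}$, $I_-=(x-\ell,x-\ell/2]$ and $I_+=(x+\ell/2,x+\ell]$, and put $I=I_-\cup I_+$. The procedure is as follows.

1. With $\bar s_\pm=\int_{I_\pm}s\,dn/n(I_\pm)$, estimate the slope by
$$\hat\beta=\max\Big\{0,\frac{\operatorname{Av}(I_+)-\operatorname{Av}(I_-)}{\bar s_+-\bar s_-}\Big\}.$$
2. Let $\hat G$ be the probability measure $n(I)^{-1}\sum_iY_i\#(\mu_i|_I)$, shifted to have mean zero.
3. Draw $\xi_1^*,\dots,\xi_N^*$ independently from $\hat G$. Compute $\theta_N^*$ from (4.1), with $Y_i(s)$ replaced by $\hat\beta(s-x)+\xi_i^*$.
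4. With $c_p^*$ the $p$-quantile of $\theta^*_N$ given the data, report
$$\mathcal I_N=[\hat\theta_N-c^*_{1-\alpha/2},\ \hat\theta_N-c^*_{\alpha/2}].$$

If a denominator vanishes, set $\hat\theta_N=\theta_N^*=0$. Let $F_N$ be the distribution function of $\hat\theta_N-T_0(x)$ given the covariates, and $F_N^*$ that of $\theta_N^*$ given the data.

**Theorem 4.1.** *Let Assumption 2.4 hold, and suppose that $\xi_1$ has a density bounded by $B\ge1$. Put $\varepsilon_N=B^{1/3}N^{-1/150}\log N$. For all $N\ge3$ and $\alpha\in(0,1)$,*

$$E\|F_N^*-F_N\|_\infty\le C\varepsilon_N,\qquad\big|P\{T_0(x)\in\mathcal I_N\}-(1-\alpha)\big|\le C\varepsilon_N^{1/2},$$

*where $C$ depends only on $L$.*

A small randomisation removes the density condition.

**Corollary 4.2.** *Before running the procedure, translate each response $\nu_i$ by an independent uniform variable on $[-1/\log N,1/\log N]$. Then, for $N\ge3$,*

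$$\sup\big|P\{T_0(x)\in\mathcal I_N\}-(1-\alpha)\big|\le CN^{-1/300}\log N .$$

*The supremum is over all designs, regression maps and error laws satisfying Assumptions 2.1, 2.2 and 2.4, and $C$ depends only on $L$. At a point also covered by Theorem 3.1 or Theorem 3.4, the interval has length $O_P(h_N)$ for each fixed $\alpha$.*

The design may change with $N$ in the coverage bounds. We have not tried to optimise the exponents.

*Proof of Theorem 4.1.* We compare both the estimation error and its bootstrap version with the error in an ideal translation model. The comparison error on an interval $J$ will be a small multiple of $\|J\|$. We show that perturbations of this size barely change the law of the max–min functional.

Constants depend only on $L$, and we may assume that $N$ is large. Put

$$r=N^{-8/25},\qquad z=r/(8L),\qquad r'=z/(4L),$$

so that $w\le r'\le r/2$. Consider the seven intervals

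$$I_\pm,\quad(x-w,x+w],\quad(x-r',x],\quad(x,x+r'],\quad(x-r,x-r/2],\quad(x+r/2,x+r].$$

By (2.1), outside an event of probability at most $CN^{-1/3}$, each satisfies $n(J)\ge N|J|/(2L)$. From now on, we condition on covariates with this property.

*Step 1: the geometry of the weights.* Call $(a,b]$ a *block* if $x-r\le a\le x-w$ and $x+w\le b\le x+r$. Every block has $n(J)\ge1$, so $N^{-1/2}\le\|J\|\le N^{1/2}$. The norms of blocks thus occupy $O(\log N)$ dyadic ranges.

All blocks contain $x$. Hence the union of those with $\|J\|\le2^k$ is an interval of norm at most $2^{k+1}$. Apply Lemma 5.1(i) to these unions. For independent centred random functions with $E\sup_{|s-x|\le r}\psi_i(s)^2\le\eta^2$, this gives

$$E\sup_{J\text{ block}}\frac{|\sum_i\int_J\psi_i\,d\mu_i|}{\|J\|}\le C\eta\log N. \tag{4.2}$$

We also claim that there are $m\le C\log N$ unit vectors $e^1,\dots,e^m\in[0,\infty)^N$ such that each block $J$ satisfies, for some $j$,

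$$\mu_i(J)\ge\tfrac14\|J\|\,e_i^j\qquad\text{for all }i. \tag{4.3}$$

Consider the two nested families of blocks $\{(a,x+w]\}$ and $\{(x-w,b]\}$. For each family and each occupied range $[2^k,2^{k+1})$, take the coordinatewise infimum of the vectors $(\mu_i(J'))_i$, over members $J'$ whose norm lies in that range. This infimum is a monotone limit, so its Euclidean norm is at least $2^k$. Normalising these vectors gives the $e^j$.

Any block $J$ is the union of one member of each family. One of the two has norm at least $\|J\|/2$, and its dyadic range has $2^k>\|J\|/4$. This proves (4.3).

*Step 2: anti-concentration.* For real $t$, define

$$\Lambda(t)=\sup_a\inf_b\frac{\sum_i\xi_i\mu_i(J)+\beta\int_J(s-x)\,dn(s)+t\|J\|}{n(J)},$$

where $J=(a,b]$ ranges over blocks. This is non-decreasing in $t$. We claim that for all $y$ and all $t>0$,

$$P\{\Lambda(t)>y\}-P\{\Lambda(-t)>y\}\le C\sqrt{Bt}\,\log N. \tag{4.4}$$

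Let $G$ be the law of $\xi_1$, with quantile function $G^{-1}$, and let $\lambda(u)=(1+e^{-u})^{-1}$. Write $\xi_i=G^{-1}(\lambda(\omega_i))$, where the $\omega_i$ are independent standard logistic variables. Put $\delta=\sqrt{24Bt}$. We may assume $\delta\le1$. Define

$$\xi_i'=G^{-1}(\lambda(\omega_i+d_i)),\qquad d=\delta\sum_{j=1}^me^j .$$

Since $|(\log\lambda')''|\le1/2$, the Kullback–Leibler divergence between the laws of $\omega$ and $\omega+d$ is at most $|d|^2/4$. By Pinsker's inequality, the laws of $\xi$ and $\xi'$ are within $\delta m$ in total variation.

The density bound gives $G^{-1}(u')-G^{-1}(u)\ge(u'-u)/B$ for $u'>u$. Also, $|(\log\lambda')'|\le1$. Hence, for every $i$ and $j$,

$$\xi_i'-\xi_i\ge\delta e_i^j\lambda'(\omega_i)/(3B).$$

As $\lambda'=\lambda(1-\lambda)$ and $\lambda(\omega_i)$ is uniform, we have $P\{\lambda'(\omega_i)<2\delta\}\le8\delta$. If $\sum_i(e_i^j)^2\lambda'(\omega_i)<\delta$, then the indices with $\lambda'(\omega_i)<2\delta$ carry more than half of the weights $(e_i^j)^2$. By Markov's inequality, this has probability at most $16\delta$.

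Outside an event of probability at most $16m\delta$, inequality (4.3) therefore gives, for all blocks simultaneously,

$$\sum_i(\xi_i'-\xi_i)\mu_i(J)\ge\frac{\delta^2}{12B}\|J\|=2t\|J\|.$$

Then $\Lambda(-t)$ computed from $\xi'$ is at least $\Lambda(t)$ computed from $\xi$. So the left side of (4.4) is at most $17m\delta$, which proves the claim.

Let $F_0$ be the distribution function of $\Lambda(0)$. It is continuous, by (4.4) and the inequality $\Lambda(t)\ge\Lambda(0)+t/\sqrt N$ for $t>0$.

Suppose that a random variable lies in $[\Lambda(-\Gamma),\Lambda(\Gamma)]$ outside an event of probability $p$, where $\Gamma\ge0$ is random. Apply (4.4) and Markov's inequality with $t=B^{-1/3}N^{-1/75}$. The distribution function $F$ of that variable then satisfies

$$\|F-F_0\|_\infty\le p+B^{1/3}N^{1/75}E\Gamma+C\varepsilon_N. \tag{4.5}$$

*Step 3: localisation.* Consider data $g+\psi_i$ in place of $Y_i$. Let $g$ be non-decreasing, with

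$$|s-x|/(2L)\le|g(s)|\le2L|s-x|\qquad(|s-x|\le r),$$

and let the $\psi_i$ be independent and centred, with $E\sup_\Omega\psi_i^2\le\eta_0^2$. We claim that restricting (4.1) to blocks changes its value with probability at most

$$C\eta_0(Nr^3)^{-1/2}=C\eta_0N^{-1/50}. \tag{4.6}$$

Consider the four nested families

$$\{(a,x+r']:a\le x\},\qquad\{(x-r',b]:b\ge x\},$$

$$\{(x+r/2,b]:b\ge x+r\},\qquad\{(a,x-r/2]:a\le x-r\}.$$

Every member has $n(J)\ge cNr$. By Lemma 5.1(ii), outside an event of the probability in (4.6), the noise average $n(J)^{-1}\sum_i\int_J\psi_i\,d\mu_i$ has modulus at most $z/4$ for all members.

Since $|g|\le z/2$ on $[x-r',x+r']$, the first two families show that the restricted and unrestricted values both lie in $[-3z/4,3z/4]$.

Also, $|g|\ge2z$ at distance $r/2$ or more from $x$. So for $|y|\le z$, the sum $S_y$ is positive on the third family and negative on the fourth. The restriction therefore leaves $\sup_a\inf_bS_y(a,b]$ unchanged. As in (2.2), the two values exceed exactly the same levels $y\in[-z,z]$, so they are equal.

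*Step 4: the estimation error.* Apply Step 3 with $g=T_0-T_0(x)$ and $\psi_i=\zeta_i$. By (2.1), the restricted value lies in $[\Lambda(-\Gamma),\Lambda(\Gamma)]$, where

$$\Gamma=Lr^2\sqrt N+\sup_{J\text{ block}}\frac{|\sum_i\int_J(\zeta_i-\xi_i)\,d\mu_i|}{\|J\|}.$$

Put $\Delta=Y_1(x+r)-Y_1(x-r)\ge0$. By monotonicity and the Cauchy–Schwarz inequality,

$$E\sup_{|s-x|\le r}\{\zeta_1(s)-\xi_1\}^2\le4E\Delta^2\le4(E\Delta\cdot E\Delta^3)^{1/2}\le Cr^{1/2}.$$

Thus (4.2) gives $E\Gamma\le C(r^2\sqrt N+r^{1/4}\log N)\le CN^{-1/50}$. By (4.5),

$$\|F_N-F_0\|_\infty\le C\varepsilon_N. \tag{4.7}$$

*Step 5: the bootstrap error.* Each $\operatorname{Av}(I_\pm)$ has variance at most $C/(N\ell)$. Its mean is within $L\ell^2$ of $T_0(x)+\beta(\bar s_\pm-x)$. Since $\bar s_+-\bar s_-\ge\ell$,

$$E|\hat\beta-\beta|\le CN^{-1/5}.$$

To control $\hat G$, let $p_i=\mu_i(I)/n(I)$ and $\tilde G=\sum_ip_i\delta_{Y_i(x)}$. Write $W_1$ for the 1-Wasserstein distance. By monotonicity, the expected $W_1$ distance between $\tilde G$ and the uncentred version of $\hat G$ is at most $T_0(x+\ell)-T_0(x-\ell)\le C\ell$.

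Let $F_Y$ be the distribution function of $Y_1(x)$. The third moment bound gives

$$EW_1\big(\tilde G,\operatorname{Law}Y_1(x)\big)\le\Big(\sum_ip_i^2\Big)^{1/2}\int\sqrt{F_Y(1-F_Y)}\le C(N\ell)^{-1/2}\le C\ell .$$

Centring both measures at most doubles their $W_1$ distance, so $EW_1(\hat G,G)\le C\ell$. Also, $E\int|u|^3d\hat G\le C$. The Cauchy–Schwarz inequality under the quantile coupling now yields $Ed^2_{\mathcal W}(\hat G,G)\le C\ell^{1/2}$.

Condition on the data, and suppose that $\hat\beta\in[1/(2L),2L]$. This fails with probability at most $CN^{-1/5}$. Draw independent pairs $(\xi_i^*,\tilde\xi_i)$ from the optimal coupling of $\hat G$ and $G$, and form $\Lambda$ from the $\tilde\xi_i$. The law of $\Lambda(0)$ is still $F_0$.

Step 3 applies with $g(s)=\hat\beta(s-x)$ and $\psi_i=\xi_i^*$. Here $\eta_0^2=\int u^2d\hat G$, which has bounded expectation. The restricted value lies in $[\Lambda(-\Gamma^*),\Lambda(\Gamma^*)]$, where

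$$\Gamma^*=|\hat\beta-\beta|\,r\sqrt N+\sup_{J\text{ block}}\frac{|\sum_i(\xi_i^*-\tilde\xi_i)\mu_i(J)|}{\|J\|}.$$

The differences $\xi_i^*-\tilde\xi_i$ are conditionally independent and centred. Applying (4.2) conditionally and then averaging over the data gives

$$E\Gamma^*\le C(N^{-1/5}r\sqrt N+\ell^{1/4}\log N)\le CN^{-1/50}.$$

Applying (4.5) in the same way gives

$$E\|F_N^*-F_0\|_\infty\le C\varepsilon_N. \tag{4.8}$$

Together with (4.7), this proves the first assertion.

*Step 6: coverage.* We may assume $\varepsilon_N\le1$. By (4.8), we have $\|F_N^*-F_0\|_\infty\le\varepsilon_N^{1/2}$ outside an event of probability at most $C\varepsilon_N^{1/2}$. Then $c_p^*$ lies between the quantiles of $F_0$ of orders $p\pm\varepsilon_N^{1/2}$, read as infinite when the order is outside $(0,1)$. These quantiles depend only on the covariates.

By (4.7) and the continuity of $F_0$, both $P\{\hat\theta_N-T_0(x)\le c_p^*\}$ and $P\{\hat\theta_N-T_0(x)<c_p^*\}$ are within $C\varepsilon_N^{1/2}$ of $p$. Taking $p=\alpha/2$ and $p=1-\alpha/2$, and averaging over the covariates, completes the proof. ∎

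*Proof of Corollary 4.2.* The translated data follow (1.1), with error maps $T_{\epsilon_i}$ plus an independent uniform variable. Assumption 2.4 holds with $8L$ in place of $L$, and the density condition holds with $B=\log N$. Theorem 4.1 gives the coverage bound.

In the proof of Proposition 3.6, the translations add a term to $W_N^z$. By Lemma 5.1(i), its expected absolute supremum on $[-M,M]$ is at most $CM^{3/2}/\log N$. Both steps of that proof are therefore unaffected, so $\hat\theta_N-T_0(x)=O_P(h_N)$ at the points in question. Every fixed quantile of $F_N$ is then $O_P(h_N)$. By Theorem 4.1, the same holds for $F_N^*$. ∎

## 5 Appendix: Empirical Process Tools

We use Dudley's bound in the following form (van der Vaart and Wellner, 1996, Section 2.2). Suppose that a separable process has sub-Gaussian increments for a semimetric $d$. Then the supremum of its increments has $L^p$ norm at most $C_p\int_0^{\operatorname{diam}}\sqrt{\log(1+\mathcal N(u,d))}\,du$, where $\mathcal N$ is the covering number.

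**Lemma 5.1.** *Fix $\mu_1,\dots,\mu_N$. Let $\psi_i$ be independent, centred, measurable random functions on an interval $I$, with $E\sup_I\psi_i^2\le\eta^2$. For intervals $J\subset I$, put $\Psi(J)=\sum_i\int_J\psi_i\,d\mu_i$. There is an absolute constant $C$ such that:*

*(i) $E\sup_{J\subset I}\Psi(J)^2\le C\eta^2\|I\|^2$;*

*(ii) for any nested family of subintervals with $n(J)\ge m>0$, we have $E\sup_J\{\Psi(J)/n(J)\}^2\le C\eta^2/m$.*

*Proof.* Every subinterval is a difference of two initial segments of $I$, so it suffices to prove (i) for initial segments. Symmetrise with independent signs (van der Vaart and Wellner, 1996, Lemma 2.3.6), and condition on the $\psi_i$.

The resulting process is sub-Gaussian. The squared distance between two segments with difference $J$ is at most $\pi(J)$, where

$$\pi=\sum_i\big(\sup_I\psi_i^2\big)\,\mu_i(I)\,\mu_i .$$

Put $R^2=\pi(I)$. Sorting the segments by their $\pi$-mass covers them with at most $1+u^{-2}$ sets of diameter at most $uR$. By Dudley's bound, the supremum has conditional second moment at most $CR^2$. Since $ER^2\le\eta^2\|I\|^2$, this proves (i).

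For (ii), consider the members with $2^km\le n(J)<2^{k+1}m$. By (2.1), their union has squared norm at most $2^{k+1}m$. By (i), they contribute at most $C\eta^22^{-k}/m$. Now sum over $k\ge0$. ∎

The next result is a special case of Theorem 2.11.22 of van der Vaart and Wellner (1996).

**Theorem 5.2.** *Let $\{f_{N,s}:|s|\le M\}$ be centred measurable functions of an observation, right-continuous in $s$, with envelopes $\bar f_N$. Suppose that:*

- *$E\bar f_N^2=O(1)$, and $E(\bar f_N^2;\bar f_N>\eta\sqrt N)\to0$ for every $\eta>0$;*
- *$\sup_{|s-t|\le\delta_N}E(f_{N,s}-f_{N,t})^2\to0$ whenever $\delta_N\to0$;*
- *for every probability measure $R$, the $L^2(R)$ covering number at radius $u\|\bar f_N\|_{L^2(R)}$ is bounded by a fixed polynomial in $1/u$;*
- *the covariances $Ef_{N,s}f_{N,t}$ converge.*

*Then $N^{-1/2}$ times the sum of $f_{N,s}$ over $N$ i.i.d. observations converges weakly in $\ell^\infty[-M,M]$ to the centred Gaussian process with the limiting covariance.*

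**Lemma 5.3** (Kim and Pollard, 1990, Lemma 2.6). *A Gaussian process on $\mathbb R$ with continuous paths, all of whose increments have positive variance, almost surely attains its infimum at no more than one point.*

Finally, we use two facts on regular variation (Bingham, Goldie and Teugels, 1987, Theorems 1.4.1 and 1.5.6). Let $V$ be positive and measurable. If $V(\lambda h)/V(h)$ has a finite positive limit as $h\to0$ for every $\lambda>0$, then the limit is $\lambda^\rho$ for some $\rho$. In that case Potter's bound holds: for each $\eta>0$, we have $V(Mh)\le2M^{\rho+\eta}V(h)$ whenever $M\ge1$ and $Mh$ is sufficiently small.

## References

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34**, 1874–1930.

Bagchi, P., Banerjee, M. and Stoev, S. A. (2016). Inference for monotone functions under short- and long-range dependence: confidence intervals and new universal limits. *J. Amer. Statist. Assoc.* **111**, 1634–1647.

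Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*, 177–197. Cambridge University Press.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* **88**, 2203–2219.

Chen, Y., Li, T., Bai, Y. and Lin, Z. (2026). Multi-transport distributional regression. arXiv:2601.03674.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* **118**, 869–882.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818.

Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

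Falconer, K. J. (2002). Tangent fields and the local structure of random fields. *J. Theoret. Probab.* **15**, 731–750.

Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* **109**, 957–974.

Ghodrati, L. and Panaretos, V. M. (2023). Minimax rate for optimal transport regression between distributions. *Statist. Probab. Lett.* **194**, 109758.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *J. Time Series Anal.* **45**, 739–770.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32**, 1459–1498.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

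Lamperti, J. (1962). Semi-stable stochastic processes. *Trans. Amer. Math. Soc.* **104**, 62–78.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38**, 1953–1977.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Van Dijcke, D. and Wüthrich, K. (2026). IV regression with distribution-valued outcomes. arXiv:2605.28749.

Wellner, J. A. and Zhang, Y. (2000). Two estimators of the mean of a counting process with panel count data. *Ann. Statist.* **28**, 779–814.
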